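# Exact rates of normal approximation for a discrete distribution estimated under random left-truncation

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifetimes of securitized contracts are discrete and left-truncated, and estimating their distribution requires one hazard rate for each age. Lautier, Pozdnyakov and Yan proved that, for a fixed distribution with finite support, the Woodroofe-type hazard rate estimators are asymptotically normal and independent. This limit theorem is strengthened here to two-sided finite-sample bounds over all convex sets. The bounds have absolute constants and hold for all lifetime and truncation distributions on the integers, with finite or infinite support. They give a necessary and sufficient condition for joint normality with independent components when the number of ages and the distributions vary with the sample size. The error is determined up to a constant factor, except when the first age dominates and has a hazard rate near one half. For the survival function at two or more ages, the exact order is obtained without exception, and it can be much larger than the order for the hazard rates. Results for the truncation distribution, a chi-square test and right-censored data follow.

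***Keywords:*** Berry–Esseen bound, convex distance, infinite support, product-limit estimator, reverse hazard rate

## 1 Introduction

Asset-level data on securitized leases and loans arrive monthly, and a contract appears in them only if it is still active when the trust is formed. An analyst must therefore estimate one hazard rate per month from a left-truncated sample. This means a few dozen rates for an automobile lease and several hundred for a mortgage. At some ages terminations are plentiful, and at others there are almost none. It is natural to ask how many of these estimates can be treated as independent normal variables, and with what error.

Let $X$ be the lifetime and $Y$ an independent truncation age, so that a pair is observed only if $Y\le X$. Lautier, Pozdnyakov and Yan (2021), hereafter LPY, proved in their Theorem 3.1 that the vector of hazard rate estimators is asymptotically normal with a diagonal covariance matrix. They deduced a normal limit for the survival function, and Lautier et al. (2023) added right-censoring to the hazard rate theorem. In these results the distributions are fixed, the support is finite, and no rate is given. LPY leave countably infinite support as an open problem.

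Other available results do not settle the question. Stute and Wang (2008) allow discontinuous distributions, but they study fixed functionals of a fixed distribution. Zhilova (2026) obtains the optimal worst-case error over convex sets for sums of independent vectors. The present estimators are ratios and products rather than sums, however, and a worst-case bound does not say whether the approximation fails for a given distribution. Appendix A has further comparisons.

Our results are as follows. Consider $d$ consecutive ages with hazard rates $\lambda_j$ and expected numbers at risk $r_j$, and put $v_j=r_j\lambda_j(1-\lambda_j)$. Define
$$
\varepsilon_\Lambda^2=\sum_{j=1}^d\frac1{v_j},
\qquad
\varepsilon_S^2=\sum_{j=1}^d\frac{1+(d-j)\lambda_j^2}{v_j}. \tag{1}
$$
We prove that the independent normal approximation of the hazard rate estimators is valid uniformly over convex sets if and only if $\varepsilon_\Lambda\to0$. Under a mild condition on the first age, its error has exact order $\min\{1,\varepsilon_\Lambda\}$. For the survival function, the error has exact order $\min\{1,\varepsilon_S\}$ whenever $d\ge2$. The lower bounds hold for each distribution and each sample size.

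Section 2 defines the estimators, and Section 3 states the results. Section 4 applies them, in particular to infinite support, and Section 5 is a short discussion. Appendix A reviews the literature, and Appendix B contains the proofs.

## 2 Estimation

### 2.1 Preliminaries

Let $X$ and $Y$ be independent integer-valued random variables with distribution functions $F$ and $G$, and let $f$ be the probability mass function of $X$. We assume only that $\alpha=\Pr(Y\le X)>0$. As in LPY, the pairs $(X_i,Y_i)$, $1\le i\le n$, are drawn independently from the law of $(X,Y)$ given $Y\le X$. The hazard rate, the reverse hazard rate and the probability of being at risk are
$$
\lambda(x)=\frac{\Pr(X=x)}{\Pr(X\ge x)},\qquad
\beta(y)=\frac{\Pr(Y=y)}{\Pr(Y\le y)},\qquad
C(x)=\frac{G(x)\Pr(X\ge x)}{\alpha}.
$$

Call an age $x$ *informative* if $C(x)>0$ and $0<\lambda(x)<1$. At any other age, either nothing is observed or the outcome for a contract at risk is certain. A *window* is a finite set $x_1<\dots<x_d$ of consecutive informative ages. For a window, write
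$$
\lambda_j=\lambda(x_j),\qquad r_j=nC(x_j),\qquad v_j=r_j\lambda_j(1-\lambda_j),\qquad \gamma_j=\lambda_j/\sqrt{v_j}.
$$
The lifetime has no mass strictly between neighboring ages of a window. Hence
$$
r_j\ge r_{j-1}(1-\lambda_{j-1})\ge v_{j-1}\quad(j\ge2),\qquad\text{and also}\qquad r_j\ge4v_j. \tag{2}
$$

For a random vector $\xi$ in $\mathbb R^d$, define
$$
\rho(\xi)=\sup_A|\Pr(\xi\in A)-\Pr(Z\in A)|,
$$
where $Z$ is standard normal in $\mathbb R^d$ and $A$ ranges over the convex Borel sets. The Euclidean norm is $|\cdot|$. The letters $c$ and $K$ denote positive absolute constants that may change from line to line. Any dependence on a parameter is shown by a subscript.

### 2.2 Estimators

Let
$$
R_j=\sum_{i=1}^n\mathbf 1_{Y_i\le x_j\le X_i},\qquad
D_j=\sum_{i=1}^n\mathbf 1_{X_i=x_j},\qquad
\hat\lambda_j=\frac{D_j}{R_j},
$$
with $0/0=0$. Standardizing by the asymptotic variances of LPY gives the vector $W$ with components
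$$
W_j=\frac{\hat\lambda_j-\lambda_j}{\sqrt{\lambda_j(1-\lambda_j)/r_j}}.
$$

The product-limit estimator of $S_j=\prod_{k\le j}(1-\lambda_k)=\Pr(X>x_j\mid X\ge x_1)$ is $\hat S_j=\prod_{k\le j}(1-\hat\lambda_k)$. Put $\hat S_0=S_0=1$ and $V_j=(\hat S_{j-1}/S_{j-1})W_j$. Since $(1-\hat\lambda_j)/(1-\lambda_j)=1-\gamma_jW_j$, telescoping gives
$$
\hat S_j/S_j=1-\sum_{k\le j}\gamma_kV_k. \tag{3}
$$
This is an invertible affine relation. Thus $\rho(V)$ is exactly the distance over convex sets between $(\hat S_j)_{j\le d}$ and the normal law with means $S_j$ and covariances $S_iS_j\sum_{k\le\min(i,j)}\gamma_k^2$. That is the approximating law in Theorem 3.3 of LPY.

## 3 Finite-Sample and Asymptotic Results

### 3.1 Hazard and Reverse Hazard Rate

**Theorem 3.1** (Hazard rate estimators). *For all $F$, $G$, $n$ and every window,*
$$
c\min\{1,\varepsilon_\Lambda^2\}\le\rho(W)\le K\min\{1,\varepsilon_\Lambda\}.
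$$
*If in addition*
$$
1/r_1\le\varepsilon_\Lambda^2/5, \tag{4}
$$
*then $\rho(W)\ge c\min\{1,\varepsilon_\Lambda\}$.*

**Remark.** Condition (4) holds if $\lambda_1(1-\lambda_1)\le1/5$, and so whenever $\lambda_1\le1/4$. It also holds if the first age supplies at most four fifths of $\varepsilon_\Lambda^2$.

*Proof Outline.* Given the past, $D_j$ is binomial, so $W_j$ lies on a lattice determined by the past. Spreading $W$ over its lattice cells gives nearly the law of $Z$. Conversely, rounding $Z$ at random, one coordinate at a time, gives nearly the law of $W$. Both perturbations are centered, and together they control every convex set. For the lower bound, we construct convex sets that detect third moments. An age with $\lambda_j$ away from $1/2$ contributes skewness. The other ages are accounted for by the dependence of the variance of $W_j$ on $W_{j-1}$. ∎

The following consequence is immediate and does not need (4).

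**Corollary 3.1.1** (Necessary and sufficient condition). *Let $F$, $G$ and the window depend on $n$ in any way. Then $\rho(W)\to0$ if and only if $\varepsilon_\Lambda\to0$.*

For fixed distributions with finite support, take the window of all informative ages. Then $\varepsilon_\Lambda=O(n^{-1/2})$, which recovers Theorem 3.1 of LPY with a rate.

For the truncation variable, a *reverse window* is a set $y_1>\dots>y_d$ of consecutive ages among those with $C(y)>0$ and $0<\beta(y)<1$. Put $\beta_j=\beta(y_j)$. Let $R'_j$ be the number at risk at $y_j$, let $D'_j=\sum_i\mathbf 1_{Y_i=y_j}$, and let $\hat\beta_j=D'_j/R'_j$.

**Corollary 3.1.2.** *Theorem 3.1 and Corollary 3.1.1 hold for reverse windows, with $\beta_j$, $\hat\beta_j$ and $nC(y_j)$ in place of $\lambda_j$, $\hat\lambda_j$ and $r_j$.*

### 3.2 Survival and Distribution Function

In fixed dimension, normality of the survival function estimator follows from that of $W$ by the delta method. In growing dimension it has a threshold of its own.

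**Theorem 3.2** (Survival function estimator). *For all $F$, $G$, $n$ and every window with $d\ge2$,*
$$
c\min\{1,\varepsilon_S\}\le\rho(V)\le K\min\{1,\varepsilon_S\}.
$$

When $d=1$, we have $V=W$ and Theorem 3.1 applies.

**Corollary 3.2.1.** *With the substitutions of Corollary 3.1.2, Theorem 3.2 holds for the estimators $\prod_{k\le j}(1-\hat\beta_k)$ of $G(y_j-1)/G(y_1)$.*

### 3.3 Hypothesis Test

LPY test a specified $G$ by a chi-square statistic with fixed degrees of freedom. The next result allows the degrees of freedom to grow.

**Theorem 3.3.** *For a reverse window, let*
$$
\mathbb Q=\sum_{j=1}^d\frac{(D'_j-\beta_jR'_j)^2}{R'_j\beta_j(1-\beta_j)}.
$$
*Then*
$$
\sup_t|\Pr(\mathbb Q\le t)-\Pr(\chi_d^2\le t)|
\le K\Big(\sum_{j=1}^d\frac1{nC(y_j)\beta_j(1-\beta_j)}\Big)^{1/2}.
$$

The statistic $\mathbb Q$ can be computed from the data and the hypothesized $G$ alone.

### 3.4 Right-Censoring

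Suppose each contract also has a censoring age $Y^c\ge Y$, with $(Y,Y^c)$ independent of $X$ before truncation. This includes the model $Y^c=Y+\text{constant}$ of Lautier et al. (2023). Now let $R_j$ count the contracts with $Y_i\le x_j\le\min(X_i,Y^c_i)$, let $D_j$ count those with $X_i=x_j\le Y^c_i$, and set
$$
C(x)=\Pr(Y\le x\le Y^c)\Pr(X\ge x)/\alpha.
$$
Take a window with $C(x)>0$ for all integers $x_1\le x\le x_d$.

**Theorem 3.4.** *Under right-censoring, $\rho(W)\le K\varepsilon_\Lambda$ and $\rho(V)\le K\varepsilon_S$. If no $\lambda_j$ lies in $(0.48,0.52)$, then also $\rho(W)\ge c\min\{1,\varepsilon_\Lambda\}$ and $\rho(V)\ge c\min\{1,\varepsilon_S\}$.*

## 4 Applications

### 4.1 Infinite Support

We can now say exactly how far the normal approximation extends into an infinite tail.

**Corollary 4.1.** *Fix $F$ and $G$ on the positive integers, with $G(1)>0$ and $f(x)>0$ for all $x\ge1$. Use the window $\{1,\dots,d_n\}$, where $d_n\to\infty$, and put*
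$$
b_n^2=\frac1n\sum_{x\le d_n}\frac1{f(x)[1-\lambda(x)]}.
$$
*For all large $n$, both $\rho(W)$ and $\rho(V)$ lie between two positive multiples of $\min\{1,b_n\}$, with factors depending only on $G(1)$. In particular, each tends to zero if and only if $b_n\to0$.*

For a geometric lifetime with hazard rate $p$, the condition is $n(1-p)^{d_n}\to\infty$. If $f(x)$ is of order $x^{-b}$ with $b>1$, the condition is $d_n=o(n^{1/(b+1)})$. In the second case the single estimator at age $d_n$ is asymptotically normal as long as $d_n=o(n^{1/b})$. Joint normality therefore fails well before marginal normality does.

### 4.2 Heavy Truncation

Let $X$ be geometric on the positive integers with a fixed hazard rate $p$. Let $Y$ take values in $\{1,\dots,d\}$, with $G(y)=(1-p)^{d-y}$ and $d\ge2$. Then $C(x)=1/(dp+1-p)$ for $1\le x\le d$. Up to factors depending only on $p$, Theorems 3.1 and 3.2 give
$$
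\rho(W)\asymp\min\{1,d/\sqrt n\},\qquad
\rho(V)\asymp\min\{1,d^{3/2}/\sqrt n\}.
$$
If $d^2=o(n)$ and $n=O(d^3)$, the normal approximation holds for the hazard rates and fails for the survival function. Yet $W_j$ and $V_j$ have the same linear term, $(D_j-\lambda_jR_j)/\sqrt{v_j}$. A theorem about that linear term alone cannot give both rates.

### 4.3 Lease Data

Substituting the rounded estimates that LPY report for 866 Mercedes-Benz leases shows which ages drive $\varepsilon_\Lambda^2$. Ages 20 through 25 together contribute about $0.11$, whereas age 35 alone contributes more than $1$. Since we have not evaluated $c$ and $K$, these figures compare windows but do not certify a numerical error.

## 5 Discussion

Finite support is not needed for the hazard rate estimators to be jointly normal and independent in the limit. What matters is whether $\sum_j1/v_j$ is small. For the survival function, the accumulated Greenwood variances must be added to this sum.

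Three questions remain. When (4) fails, Theorem 3.1 determines whether $\rho(W)$ tends to zero, but only places its order between $\varepsilon_\Lambda^2$ and $\varepsilon_\Lambda$. Under right-censoring, our lower bounds exclude hazard rates very close to $1/2$. Finally, we have treated the hazard and reverse hazard vectors separately and have not studied their joint law.

## Appendix A: Literature Review

The estimator is due to Lynden-Bell (1971). Woodroofe (1985) and Wang et al. (1986) developed its limit theory for continuous distributions. Keiding and Gill (1990) and Lai and Ying (1991) used the martingale structure whose discrete form appears below. Stute and Wang (2008) proved a central limit theorem without continuity. LPY and Lautier et al. (2023) are the closest work on the discrete hazard vector.

For sums of independent vectors, Bentkus (2003) bounded the error over convex sets by $d^{1/4}$ times a third-moment term. Ling (2026) and Zhilova (2026) remove the factor $d^{1/4}$. Zhilova also proves a fourth-moment bound, which applies to the linear term in Section 4.2. She obtains matching lower bounds for specially constructed distributions by detecting third-order terms with tests that have convex sublevel sets. Lemma 3 below follows the same principle, with a test suited to dependent coordinates and arbitrary $F$ and $G$. Shao and Zhang (2022) and Cai et al. (2026) give upper bounds for nonlinear statistics that retain a power of $d$. Wu (2026) treats martingales with deterministic terminal predictable variation.

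Several tools below are established ones. Carter (2002) compared multinomial and normal laws through conditional binomials and uniform smoothing; see also Ouimet (2021). Sharp expansions of the binomial entropy appear in Adell et al. (2010). Randomized rounding is familiar from Raghavan and Thompson (1987). Inequality (5) is an elementary Gaussian perimeter bound of the kind studied by Ball (1993) and Nazarov (2003), and Ling (2026) also uses non-Euclidean neighborhoods of convex sets. We prove the versions that we need.

## Appendix B: Complete Proofs

Write $\mathrm{KL}$ for relative entropy, $\mathrm{TV}$ for total variation distance, and $\|\cdot\|_p$ for the $L^p$ norm.

### B.1 Two Preliminary Lemmas

To *round* a real number to a lattice means to move it to one of the two adjacent lattice points, with probabilities that preserve its mean.

**Lemma 1.** *Let $B\sim\mathrm{Bin}(N,p)$ with $s^2=Np(1-p)\ge1/2$. Let $a\in[1/2,3/2]$ and $h=a/s$. Let $P$ be the law of $h(B-Np)$, and let $P^\sharp$ be the law of $h(B-Np+U)$, where $U$ is independent and uniform on $(-1/2,1/2)$. Let $P^\flat$ be the law of a standard normal variable rounded to $h(\mathbb Z-Np)$. Then*
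$$
\mathrm{KL}(P^\sharp\,\|\,N(0,1))+\mathrm{KL}(P\,\|\,P^\flat)\le K\{s^{-2}+(a-1)^2\}.
$$

*Proof.* Let $q=1-p$, $p_k=\Pr(B=k)$, $z_k=h(k-Np)$, and let $\phi$ be the standard normal density. Put
$$
I=\sum_kp_k\log\frac{p_k}{h\phi(z_k)}.
$$
Integration over each cell shows that the first relative entropy equals $I+h^2/24$. Also $P^\flat\{z_k\}=h\,\mathrm E\phi(z_k+hU')$, where $U'$ has density $(1-|u|)_+$. By Jensen's inequality this is at least $h\phi(z_k)e^{-h^2/12}$, so the second relative entropy is at most $I+h^2/12$. It remains to bound $I$.

Let $t=(k-Np)/s$. If $|t|\le s/2$, then $k/(Np)=1+qt/s$ and $(N-k)/(Nq)=1-pt/s$ both lie in $[1/2,3/2]$. Stirling's bounds give
$$
-\log p_k\ge\tfrac12\log(2\pi s^2)+(k+\tfrac12)\log\frac{k}{Np}+(N-k+\tfrac12)\log\frac{N-k}{Nq}-\frac1{12N}.
$$
For $|y|\le1/2$ we have $(1+y)\log(1+y)\ge y+y^2/2-y^3/6$ and $\log(1+y)\ge y-y^2$. Hence $-\log p_k\ge\ell(t)$, where
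$$
\ell(t)=\tfrac12\log(2\pi s^2)+\frac{t^2}2+\frac{(q-p)(3t-t^3)}{6s}-\frac{1+t^2}{s^2}.
$$
If $|t|>s/2$, then $|\ell(t)|\le Kt^4\le Kt^6/s^2$, while $-\log p_k\ge0$. Thus $-\log p_k\ge\ell(t)-Kt^6/s^2$ for every $k$.

The variable $(B-Np)/s$ has mean zero, variance one, third moment $(q-p)/s$ and a bounded sixth moment. Therefore
$$
-\sum_kp_k\log p_k\ge\tfrac12\log(2\pi es^2)-K/s^2.
$$
It follows that $I\le K/s^2+(a^2-1)/2-\log a$, which proves the lemma. ∎

**Lemma 2.** *Let $\xi$ be a random vector in $\mathbb R^d$, let $\eta\in(0,\infty)^d$, and put $H=\mathrm{diag}(\eta)$. Suppose there are random vectors $e$ and $e'$ such that*

1. *given $\xi$, the vector $e$ is symmetric, $\mathrm E[ee^\top\mid\xi]\preceq H^2$, and $\mathrm{TV}(\xi+e,Z)\le\delta$;*
2. *$\mathrm E[e'e'^\top\mid Z]\preceq H^2$ and $\mathrm{TV}(Z+e',\xi)\le\delta$.*

*Then $\rho(\xi)\le3\delta+5|\eta|$.*

*Proof.* The boundary of a convex set is Gaussian null, and its interior is an increasing union of closed convex sets. It therefore suffices to treat a nonempty closed convex set $A$. Define $\mathsf d(w)=\inf_{y\in A}|H^{-1}(w-y)|$. This function is convex and Lipschitz. Off $A$ it is differentiable, with $|H\nabla\mathsf d|=1$.

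We first show that
$$
\Pr(0<\mathsf d(Z)\le t)\le t|\eta|,\qquad t>0. \tag{5}
$$
The function $\mathsf d_t=\min(\mathsf d,t)$ has variation at most $2t$ along every line. Integrating along lines parallel to $u$ gives $\mathrm E|u\cdot\nabla\mathsf d_t(Z)|\le\sqrt{2/\pi}\,t|u|$. Average this over $u=HZ'$, where $Z'$ is an independent standard normal vector. The result is $\mathrm E|H\nabla\mathsf d_t(Z)|\le t|\eta|$. This bounds $\Pr(0<\mathsf d(Z)<t)$, and (5) follows by taking limits from above.

If $w\notin A$ and $y\in A$, convexity gives $|\nabla\mathsf d(w)\cdot(y-w)|\ge\mathsf d(w)$. By Chebyshev's inequality, either perturbation moves $w$ into $A$ with conditional probability at most $\mathsf d(w)^{-2}$. Assumption 2 and (5) now yield
$$
\Pr(\xi\in A)-\Pr(Z\in A)\le\delta+\int_1^\infty2t^{-3}\Pr(0<\mathsf d(Z)\le t)\,dt\le\delta+2|\eta|. \tag{6}
$$

For the other direction, let $b=\Pr(Z\in A)-\Pr(\xi\in A)$. Applying (6) to the convex set $\{\mathsf d\le t\}$ and using (5), we obtain
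$$
\Pr(0<\mathsf d(\xi)\le t)\le b+\delta+2|\eta|+t|\eta|.
$$
If $w\notin A$, the points $w+e$ and $w-e$ cannot both belong to $A$. By symmetry, $e$ thus moves $w$ into $A$ with probability at most $\min\{1/2,\mathsf d(w)^{-2}\}$. Assumption 1 gives
$$
b\le\delta+\int_{\sqrt2}^\infty2t^{-3}\Pr(0<\mathsf d(\xi)\le t)\,dt
\le\delta+\tfrac12(b+\delta+2|\eta|)+\sqrt2|\eta|.
$$
Rearranging gives $b\le3\delta+5|\eta|$. ∎

### B.2 A Common Construction

We treat both main theorems together. Set $\iota=0$ and $\varepsilon=\varepsilon_\Lambda$ for Theorem 3.1, and set $\iota=1$ and $\varepsilon=\varepsilon_S$ for Theorem 3.2. Define
$$
\delta_j=\frac1{v_j}+\iota\sum_{k<j}\gamma_k^2,\qquad
\varepsilon(\mathcal B)^2=\sum_{j\in\mathcal B}\delta_j\quad\text{for }\mathcal B\subset\{1,\dots,d\}.
$$
Then $\sum_j\delta_j=\varepsilon^2$. Through Section B.5 we assume $\varepsilon\le1$, so that $v_j\ge1$ and $r_j\ge4$.

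Let $D_j^0\sim\mathrm{Bin}(\lceil r_j\rceil,\lambda_j)$ be independent of each other and of the data. Let $\mathcal F_j$ be generated by all $Y_i$, all $\min(X_i,x_j)$, and $D^0_1,\dots,D^0_{j-1}$. Then $R_j$ and the earlier counts are $\mathcal F_j$-measurable. Given $\mathcal F_j$, the contracts are independent. Each contract at risk at $x_j$ terminates there with probability $\lambda_j$, because $X_i$ given $Y_i=y$ has the law of $X$ given $X\ge y$. Thus
$$
D_j\mid\mathcal F_j\sim\mathrm{Bin}(R_j,\lambda_j),\qquad R_j\sim\mathrm{Bin}(n,r_j/n). \tag{7}
$$

We define $\xi_1,\dots,\xi_d$ recursively. Put
$$
u_j=R_j/r_j-1,\qquad m_j=\iota\sum_{k<j}\gamma_k\xi_k,\qquad
\Omega_j=\{|u_j|\le1/4,\ |m_j|\le1/4\}\in\mathcal F_j,
$$
and
$$
(N_j,a_j,\tilde D_j)=
\begin{cases}
\big(R_j,\ (1-m_j)\sqrt{r_j/R_j},\ D_j\big)&\text{on }\Omega_j,\\
\big(\lceil r_j\rceil,\ 1,\ D_j^0\big)&\text{otherwise.}
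\end{cases}
$$
Finally, let
$$
s_j^2=N_j\lambda_j(1-\lambda_j),\qquad h_j=a_j/s_j,\qquad \xi_j=h_j(\tilde D_j-N_j\lambda_j).
$$
In all cases $a_j\in[1/2,3/2]$, $s_j^2/v_j\in[3/4,5/4]$, and $h_j\le\eta_j:=\sqrt{3/v_j}$. Given $\mathcal F_j$, the count $\tilde D_j$ is $\mathrm{Bin}(N_j,\lambda_j)$. Hence
$$
\mathrm E[\xi_j\mid\mathcal F_j]=0,\qquad
\mathrm E[\xi_j^2\mid\mathcal F_j]=a_j^2,\qquad
\mathrm E[\xi_j^3\mid\mathcal F_j]=(1-2\lambda_j)a_j^3/s_j. \tag{8}
$$

Binomial moment bounds give $\|\xi_j\|_p\le K_p$ and $\|u_j\|_p\le K_pr_j^{-1/2}$ for $p\ge2$. For martingale differences $y_j$, the inequalities of Burkholder and Minkowski give
$$
\Big\|\sum_jy_j\Big\|_p^2\le K_p\sum_j\|y_j\|_p^2. \tag{9}
$$
Since $|a_j-1|\le K(|u_j|+|m_j|)$, it follows that
$$
\|u_j\|_p+\|m_j\|_p+\|a_j-1\|_p\le K_p\sqrt{\delta_j}. \tag{10}
$$
We also have the pointwise expansion
$$
a_j^2-1=-u_j-2m_j+O(u_j^2+m_j^2), \tag{11}
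$$
with an absolute implied constant. On $\Omega_j$ this is Taylor's formula. Off $\Omega_j$ it holds because $a_j=1$ and $\max(|u_j|,|m_j|)>1/4$.

On $\Omega_j$ we have $\xi_j=(1-m_j)W_j$. So on $\bigcap_j\Omega_j$, the vector $\xi$ equals $W$ if $\iota=0$, and it equals $V$ if $\iota=1$, by (3) and induction. By (10) and Chebyshev's inequality,
$$
\sum_j\Pr(\Omega_j^c)\le K\varepsilon^2. \tag{12}
$$
Therefore $\rho(\xi)$ differs from $\rho(W)$, or from $\rho(V)$, by at most $K\varepsilon^2$.

### B.3 Proof of the Upper Bounds in Theorems 3.1 and 3.2

The bounds are trivial for $\varepsilon>1$. For $\varepsilon\le1$ we verify the assumptions of Lemma 2.

Let $e_j=h_jU_j$, where the $U_j$ are new independent variables, uniform on $(-1/2,1/2)$. Put $\xi^\sharp=\xi+e$. Given $\mathcal F_j$ and $U_1,\dots,U_{j-1}$, the coordinate $\xi_j^\sharp$ has the law $P^\sharp$ of Lemma 1 with parameters $(N_j,\lambda_j,a_j)$. The chain rule and convexity of relative entropy, together with (10), give
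$$
\mathrm{KL}\big((\xi^\sharp_j)_{j\in\mathcal B}\,\big\|\,(Z_j)_{j\in\mathcal B}\big)\le K\varepsilon(\mathcal B)^2 \tag{13}
$$
for every $\mathcal B$. By Pinsker's inequality, assumption 1 holds with $\delta=K\varepsilon$.

For assumption 2, consider the finitely valued sequence
$$
(N_1,a_1),\ \xi_1,\ \dots,\ (N_d,a_d),\ \xi_d.
$$
Given the preceding terms, $\xi_j$ has the law $P$ of Lemma 1. Build a primed sequence from $Z$, using fresh randomness at each step. Draw $(N_j',a_j')$ from the conditional law of $(N_j,a_j)$ given the preceding terms, evaluated at the primed past. If that past has probability zero for the original sequence, use $(\lceil r_j\rceil,1)$. Then obtain $\xi_j'$ by rounding $Z_j$ to the lattice determined by $(N_j',\lambda_j,a_j')$.

The coordinate $Z_j$ is independent of all terms preceding $\xi_j'$, so the conditional law of $\xi_j'$ is $P^\flat$. The chain rule, Lemma 1 and (10) bound the relative entropy of the original sequence with respect to the primed one by $K\varepsilon^2$. Hence $\mathrm{TV}(\xi,\xi')\le K\varepsilon$.

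Given the whole vector $Z$, the errors $e'_j=\xi_j'-Z_j$ are martingale differences with $|e_j'|\le\eta_j$. Their conditional second moment matrix is thus diagonal and at most $H^2$. This verifies assumption 2.

Since $|\eta|\le\sqrt3\,\varepsilon$, Lemma 2 gives $\rho(\xi)\le K\varepsilon$. The upper bounds follow from (12). ∎

### B.4 Detecting Third Moments with Convex Sets

A *probe* on $\mathcal B\subset\{1,\dots,d\}$ is a pair of functions
$$
L(w)=\sum_{j\in\mathcal B}\theta_jw_j,\qquad
Q(w)=|\mathcal I|^{-1/2}\sum_{j\in\mathcal I}(w_j^2-1),
$$
where $\sum_j\theta_j^2=1$ and $\mathcal I$ is a nonempty subset of $\mathcal B$ with $|\mathcal I|$ elements. Its *value* is $\mu=\mathrm E[L(\xi)Q(\xi)]$.

**Lemma 3.** *For each $\kappa>0$ there are $c_\kappa,\varepsilon_\kappa>0$ with the following property. If $\varepsilon\le\varepsilon_\kappa$ and there are probes on disjoint sets $\mathcal B_l$ whose values satisfy $\sum_l\mu_l^2\ge\kappa^2\varepsilon^2$, then $\rho(\xi)\ge c_\kappa\varepsilon$.*

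*Proof.* Changing the sign of $L_l$ if necessary, assume $\mu_l\ge0$. Put $b_l=\mu_l/(\sum_k\mu_k^2)^{1/2}$. For $M\ge1$, let
$$
\psi(y)=y^2+2My-(|y|-M)_+^2.
$$
This function is convex, with $0\le\psi'\le4M$, and $\psi'$ is 2-Lipschitz. Since $Q_l\pm L_l$ is convex, both functions
$$
\Psi_\pm(w)=\sum_lb_l\big\{\psi(Q_l(w)\pm L_l(w))-\mathrm E\psi(Q_l(Z)+L_l(Z))\big\}
$$
are convex. Moreover $\Psi_-(w)=\Psi_+(-w)$, so $\Psi_+(Z)$ and $\Psi_-(Z)$ have the same law. We show that their laws under $\xi$ differ.

*Step 1: the means.* We first claim that $L_l$ and $Q_l$ have bounded sixth moments under both $Z$ and $\xi^\sharp$. By (9), this holds for $L_l$ and for the martingale part of $Q_l$. The remaining part of $Q_l(\xi^\sharp)$ is
$$
|\mathcal I_l|^{-1/2}\sum_{j\in\mathcal I_l}(a_j^2-1+h_j^2/12).
$$
Its $L^6$ norm is at most $K\varepsilon$, by (10) and the Cauchy–Schwarz inequality. This proves the claim.

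Now write
$$
\psi(Q_l+L_l)-\psi(Q_l-L_l)=4L_lQ_l+4ML_l+T_l.
$$
The remainder $T_l$ is an odd function of $w$, so $\mathrm ET_l(Z)=0$. Since $(|y|-M)_+^2\le|y|^3/M$, its $L^2$ norm is at most $K/M$ under both laws. For densities $p$ and $q$, factoring $p-q=(\sqrt p-\sqrt q)(\sqrt p+\sqrt q)$ gives
$$
\Big|\int T(p-q)\Big|\le\mathrm{KL}(p\|q)^{1/2}\big(\|T\|_{L^2(p)}+\|T\|_{L^2(q)}\big).
$$
By (13), therefore, $|\mathrm ET_l(\xi^\sharp)|\le K\varepsilon(\mathcal B_l)/M$.

Next, $\mathrm EL_l(\xi^\sharp)=0$. Averaging over the uniform variables gives, for each probe,
$$
\mathrm E[L(\xi^\sharp)Q(\xi^\sharp)]-\mu
=|\mathcal I|^{-1/2}\sum_{j\in\mathcal I}\mathrm E\big[(L(\xi)+2\theta_j\xi_j)h_j^2/12\big]
=O(\varepsilon(\mathcal B)^2).
$$
Summing with the weights $b_l$, we obtain
$$
\mathrm E\Psi_+(\xi^\sharp)-\mathrm E\Psi_-(\xi^\sharp)\ge4\kappa\varepsilon-K\varepsilon/M-K\varepsilon^2. \tag{14}
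$$
Fix $M$, depending only on $\kappa$, so that the term $K\varepsilon/M$ is at most $\kappa\varepsilon$.

*Step 2: truncation.* For $M'\ge1$, define $\chi$ by $\chi(0)=0$ and $\chi'(y)=\min\{1,(M'+1-|y|)_+\}$. Put $\Phi_\pm=\Psi_\pm-\chi(\Psi_\pm)$. Then
$$
|\Phi_\pm|\le\min\{|\Psi_\pm|,\ \Psi_\pm^2/M'\}.
$$
Under $Z$, the terms in braces in the definition of $\Psi_\pm$ are independent and centered. They are subexponential with a parameter depending only on $M$. Since $\sum_lb_l^2=1$, Bernstein's inequality gives a $t_M>0$ such that $\mathrm E\exp(2t_M|\Psi_\pm(Z)|)\le K_M$. Using $e^y\le1+y+y^2e^{|y|}$, we find for $|t|\le t_M$ that
$$
\log\mathrm E\exp\big(t[\Phi_\pm(Z)-\mathrm E\Phi_\pm(Z)]\big)\le K_Mt^2/M'^2.
$$
Apply the entropy inequality $\int Tp\le\mathrm{KL}(p\|q)+\log\int e^Tq$ to $T=t[\Phi_\pm-\mathrm E\Phi_\pm(Z)]$, with $t=M'\varepsilon$ and with $t=-M'\varepsilon$. If $M'\varepsilon\le t_M$, then (13) yields
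$$
|\mathrm E\Phi_\pm(\xi^\sharp)-\mathrm E\Phi_\pm(Z)|\le K_M\varepsilon/M'. \tag{15}
$$

*Step 3: removing the smoothing.* Fix a sign, and let $\ell_l=\nabla(Q_l\pm L_l)(\xi)\cdot e$. Given the data and the $D_j^0$, the $\ell_l$ are independent and centered. Also $\mathrm E\ell_l^2\le K\varepsilon(\mathcal B_l)^2$, and pointwise
$$
(Q_l\pm L_l)(\xi^\sharp)=(Q_l\pm L_l)(\xi)+\ell_l+O(\varepsilon(\mathcal B_l)^2).
$$
The Lipschitz bounds on $\psi$ and $\psi'$ give $\Psi_\pm(\xi^\sharp)=\Psi_\pm(\xi)+\ell+\mathcal R$, where
$$
\ell=\sum_lb_l\,\psi'\big((Q_l\pm L_l)(\xi)\big)\ell_l,\qquad
\mathrm E\ell^2+\mathrm E|\mathcal R|\le K_M\varepsilon^2.
$$
The variable $\ell$ is conditionally centered, and both $\chi$ and $\chi'$ are 1-Lipschitz. Hence
$$
|\mathrm E\chi(\Psi_\pm(\xi^\sharp))-\mathrm E\chi(\Psi_\pm(\xi))|\le K_M\varepsilon^2. \tag{16}
$$

*Step 4: conclusion.* Choose $M'$ large and then $\varepsilon_\kappa$ small, both depending only on $\kappa$. Since $\mathrm E\Phi_+(Z)=\mathrm E\Phi_-(Z)$, inequalities (14)–(16) give
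$$
\mathrm E\chi(\Psi_+(\xi))-\mathrm E\chi(\Psi_-(\xi))\ge\kappa\varepsilon.
$$
The same difference under $Z$ is zero. The sets $\{\Psi_\pm\le y\}$ are convex, so
$$
|\mathrm E\chi(\Psi_\pm(\xi))-\mathrm E\chi(\Psi_\pm(Z))|\le\rho(\xi)\int\chi'(y)\,dy=(2M'+1)\rho(\xi).
$$
Thus $\rho(\xi)\ge\kappa\varepsilon/(4M'+2)$. ∎

### B.5 Proof of the Lower Bounds for Small $\varepsilon$

We show that there is an absolute $\varepsilon_0\in(0,1]$ such that the error is at least $c\varepsilon$ whenever $\varepsilon\le\varepsilon_0$. Here we assume (4) if $\iota=0$, and $d\ge2$ if $\iota=1$. By (12), it suffices to find probes that satisfy Lemma 3 with an absolute $\kappa$.

Put $\zeta_j=(1-2\lambda_j)/\sqrt{v_j}$. Then
$$
1/v_j=\zeta_j^2+4/r_j. \tag{17}
$$
By (8), the probe $(w_j,\ w_j^2-1)$ on $\{j\}$ has value $\mathrm E\xi_j^3$, and
$$
|\mathrm E\xi_j^3|\ge|\zeta_j|/9. \tag{18}
$$

We also need mixed moments. For $k<j$, let $R_{kj}$ count the contracts at risk at both $x_k$ and $x_j$. A contract cannot both terminate at $x_k$ and be at risk at $x_j$. Conditional independence of the contracts therefore gives
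$$
\mathrm{Cov}(D_k,R_j\mid\mathcal F_k)=-\lambda_k\mathrm E[R_{kj}\mid\mathcal F_k].
$$
On $\Omega_k$ we have $\xi_k=(1-m_k)(r_k/R_k)(D_k-\lambda_kR_k)/\sqrt{v_k}$. Off $\Omega_k$, it is centered and conditionally independent of $R_j$ given $\mathcal F_k$. Hence
$$
\mathrm E[\xi_ku_j]=-\frac{\gamma_k}{r_j}\,
\mathrm E\Big[\mathbf 1_{\Omega_k}(1-m_k)\frac{r_k}{R_k}R_{kj}\Big]. \tag{19}
$$

**Case 1: $\iota=0$.** For $j\ge2$, put $\nu_j=\sqrt{v_{j-1}}/r_j$. Since $R_{j-1,j}=R_{j-1}-D_{j-1}$, equation (19) becomes
$$
\mathrm E[\xi_{j-1}u_j]=-\Pr(\Omega_{j-1})\nu_j.
$$
By (8), (10) and (11), the probe $(w_{j-1},\ w_j^2-1)$ on $\{j-1,j\}$ has value $\Pr(\Omega_{j-1})\nu_j+O(\delta_j)$. For small $\varepsilon$, the vector of these values has norm at least $|\nu|/2-K\varepsilon^2$.

Sum (17), using $|\zeta|\le\varepsilon$ and $1/r_j=\nu_j/\sqrt{v_{j-1}}$. The Cauchy–Schwarz inequality gives
$$
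\varepsilon^2-4/r_1\le\varepsilon(|\zeta|+4|\nu|).
$$
Under (4), it follows that $\max(|\zeta|,|\nu|)\ge\varepsilon/25$. If $|\zeta|\ge\varepsilon/25$, use the single-age probes and (18). Otherwise, use the two-age probes with even $j$ or those with odd $j$, whichever have the larger sum of squared values. In each case the probes are on disjoint sets, and Lemma 3 applies.

**Case 2: $\iota=1$.** Put $\Gamma^2=\sum_k(d-k)\gamma_k^2$, so that $\varepsilon^2=\varepsilon_\Lambda^2+\Gamma^2$. For $k<j$, equation (19) and $R_{kj}\le R_j$ give
$$
|\mathrm E[\xi_ku_j]|\le\tfrac54\cdot\tfrac43\,\gamma_k=\tfrac53\gamma_k.
$$
By (8), $\mathrm E[\xi_km_j]=\gamma_k\mathrm Ea_k^2$. By (10), $\mathrm Ea_k^2\ge11/12$ for small $\varepsilon$. Therefore
$$
\mathrm E[\xi_k(u_j+2m_j)]\ge\gamma_k/6. \tag{20}
$$

Divide the indices into blocks, counting from the right:
$$
\mathcal J_l=\{1\le k\le d:\ 2^l\le d-k+1<2^{l+1}\},\qquad
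\Gamma_l^2=\sum_{k\in\mathcal J_l}\gamma_k^2.
$$
If $l\ge1$ and $\mathcal J_l$ is nonempty, it precedes $\mathcal J_{l-1}$, which has $2^{l-1}$ elements. On their union take the probe
$$
L_l(w)=-\Gamma_l^{-1}\sum_{k\in\mathcal J_l}\gamma_kw_k,\qquad
Q_l(w)=2^{-(l-1)/2}\sum_{j\in\mathcal J_{l-1}}(w_j^2-1).
$$
By (8), (10), (11) and (20), its value satisfies
$$
\mu_l\ge2^{(l-1)/2}\Gamma_l/6-K\varepsilon(\mathcal J_{l-1})^2.
$$
Since $\sum_{l\ge1}2^{l-1}\Gamma_l^2\ge\Gamma^2/4$, the vector of these values has norm at least $\Gamma/12-K\varepsilon^2$.

It remains to compare $|\zeta|$ and $\Gamma$ with $\varepsilon$. The inequality $(1-2\lambda)^2+\lambda^2\ge1/5$ gives $1/v_k\le5(\zeta_k^2+\gamma_k^2)$, which we use for $k<d$. By (2) and (17), $1/v_d\le\zeta_d^2+4/v_{d-1}$. Consequently,
$$
\varepsilon^2\le26(|\zeta|^2+\Gamma^2). \tag{21}
$$
Thus Lemma 3 applies, with an absolute $\kappa$, to one of three families: the single-age probes, the block probes with even $l$, or the block probes with odd $l$. ∎

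### B.6 Completion of the Proofs of Theorems 3.1 and 3.2

We first treat ages with small $v_j$. If $\lambda_j\le1/2$, then
$$
\Pr(D_j=0)=(1-r_j\lambda_j/n)^n\ge e^{-4v_j}.
$$
If $\lambda_j>1/2$, the same argument gives $\Pr(R_j-D_j=0)\ge e^{-4v_j}$. So $\hat\lambda_j$ takes one of the values $0$ and $1$ with probability at least $e^{-4v_j}/2$. That event confines $W$ to a hyperplane. It also confines $V$ to a hyperplane, because it forces $\hat S_j=\hat S_{j-1}$ or $\hat S_j=0$, respectively. Hence
$$
\min\{\rho(W),\rho(V)\}\ge e^{-4v_j}/2. \tag{22}
$$

Suppose that $\varepsilon>\varepsilon_0$. If some $1/v_j$ exceeds $\varepsilon_0^2/4$, then (22) gives an absolute lower bound. Otherwise, take the longest initial part of the window whose rate $\varepsilon'$, computed from (1), is at most $\varepsilon_0$. Since $\gamma_k^2\le1/v_k$, adding the next age raises the squared rate to at most $2\varepsilon'^2+\varepsilon_0^2/4$. Thus $\varepsilon'^2>3\varepsilon_0^2/8$. In particular, this part has at least two ages, and
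$$
1/r_1\le\varepsilon_0^2/16\le\varepsilon'^2/5.
$$
Section B.5 applies to it. Deleting coordinates cannot increase $\rho$, so we again obtain an absolute lower bound.

The only remaining case is that of Theorem 3.1 with $\varepsilon_\Lambda\le\varepsilon_0$ and (4) false. Both $R_1$ and $D_1$ have variance at most $r_1$. With probability at least $1/2$, both lie within $2\sqrt{r_1}$ of their means. That region contains at most $25r_1$ integer pairs, so $W_1$ has an atom of mass at least $1/(50r_1)$. Hence $\rho(W)\ge\varepsilon_\Lambda^2/250$. ∎

### B.7 Proofs of Corollaries 3.1.2 and 3.2.1 and Theorem 3.3

Replace $(X,Y)$ by $(-Y,-X)$. The truncation event is unchanged. At age $-y$, the new hazard rate is $\beta(y)$ and the new risk set is the old risk set at $y$. This proves both corollaries.

For Theorem 3.3, make the same reflection and repeat Sections B.2 and B.3 with $\iota=0$ and every $a_j$ set to $1$. The upper bound does not use (11), and the bounds it does use remain valid. On $\bigcap_j\Omega_j$ we then have $|\xi|^2=\mathbb Q$. The result follows because Euclidean balls are convex. ∎

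### B.8 Proof of Theorem 3.4

Add all $Y_i^c$ to each $\mathcal F_j$. The contracts remain conditionally independent, and (7) holds. Sections B.2–B.4 are therefore unchanged, which proves the upper bounds. Equations (18)–(20) and (22), and the bound on the values of the block probes, also hold with the same proofs.

The restriction on the hazard rates gives $|\zeta|\ge\varepsilon_\Lambda/25$. In Case 1 of Section B.5, the single-age probes thus suffice, without (4). In Case 2, replace (21) by $\varepsilon_S^2\le625|\zeta|^2+\Gamma^2$. The restriction is inherited by initial parts of the window, so the argument for $\varepsilon>\varepsilon_0$ in Section B.6 completes the proof. ∎

### B.9 Proof of Corollary 4.1

We have $v_x=nf(x)[1-\lambda(x)]G(x)/\alpha$, and both $G(x)$ and $\alpha$ lie in $[G(1),1]$. Thus $\varepsilon_\Lambda$ and $b_n$ agree up to factors depending only on $G(1)$. Since $d_n\to\infty$, we have $n\varepsilon_\Lambda^2\to\infty$, while $n/r_1$ is constant. So (4) holds for all large $n$. Finally,
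$$
\gamma_k^2=\frac{\alpha}{nG(k)}\Big(\frac1{\Pr(X>k)}-\frac1{\Pr(X\ge k)}\Big).
$$
Bounding $G(k)$ below by $G(1)$ and telescoping gives $\sum_{k<j}\gamma_k^2\le1/(G(1)r_j)$. By (2),
$$
\varepsilon_\Lambda^2\le\varepsilon_S^2\le\Big(1+\frac1{4G(1)}\Big)\varepsilon_\Lambda^2.
$$
Theorems 3.1 and 3.2 now give the result. ∎
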